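# A Short Proof of a Corrected Regret Bound for Bayesian Generational Population-Based Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-based methods tune the hyperparameters of reinforcement learning agents while the agents train. One such method, Bayesian Generational Population-Based Training (BG-PBT), comes with a regret bound whose proof draws on three other theorems. In this paper, we re-examine that bound. First, we show that the theorem is false as printed, so it cannot be proved word for word. Second, after three explicit repairs, we prove the same inequality, with the same constant and without its additive term. The proof takes about a page. It uses Gram–Schmidt orthogonalization, Bessel's inequality and one scalar supermartingale.

## 1 Introduction

The performance of a reinforcement learning agent depends heavily on its hyperparameters, and the best values change during training. Population-Based Training (Jaderberg et al., 2017) adapts them by running several agents side by side. PB2 (Parker-Holder et al., 2020) guides this search with a Gaussian process (GP). BG-PBT (Wan et al., 2022) extends it to large mixed spaces by searching in trust regions, which it restarts with an upper confidence bound (UCB) rule.

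The main theorem of Wan et al. (2022, Theorem 3.1), which we call the *printed theorem*, bounds the regret accumulated over these restarts. Its proof is hard to check for two reasons: 1) the work is delegated to a local convergence theorem, a confidence theorem and the regret theorem of PB2; 2) the last of these concerns a different model and a different sampling rule.

We replace this chain with a direct argument. **We do not prove the printed theorem verbatim, because it is false.** Our version states a hypothesis that the original proof already uses, raises the exploration parameter where necessary, and gives the global GP the returns observed at each restart's starting point.

Our contributions are:

1. A self-contained proof of the repaired bound, for an arbitrary kernel, time-varying objectives, parallel agents and all horizons at once. The only probabilistic result it quotes is Ville's maximal inequality.
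2. Counterexamples that refute the printed theorem and explain each repair.

## 2 Preliminaries

**Problem Setup.** Let $\mathcal Z=[\mathcal H,\mathcal X]$ be the mixed search space and $B$ the number of agents. During restart $i$ the objective is $f_i:\mathcal Z\to[F_l,F_u]$, with maximizer $z_i^{**}$. Put $\Delta=F_u-F_l$. If $z_{i,b}$ is the best configuration that agent $b$ visits in restart $i$, the regret is

$$r_i=f_i(z_i^{**})-\max_{b\le B}f_i(z_{i,b}),\qquad R_{IB}=\sum_{i\le I}r_i .$$

**The Global Model.** An *input* is a pair $v=(z,i)$, and we write $f(v)=f_i(z)$. Let $k$ be a fixed positive semidefinite kernel on inputs, with reproducing kernel Hilbert space (RKHS) $\mathcal G_k$. BG-PBT uses a spatial kernel multiplied by the forgetting factor $(1-\omega)^{|i-j|/2}$ of Bogunovic et al. (2016).

The global GP stores records $(v_t,y_t)$ with $y_t=f(v_t)+\epsilon_t$. Fix $\sigma>0$. After $n$ records its mean and variance are

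$$\mu_n(v)=\mathbf k_n(v)^\top(K_n+\sigma^2\mathbf I)^{-1}\mathbf y_n,\qquad s_n^2(v)=k(v,v)-\mathbf k_n(v)^\top(K_n+\sigma^2\mathbf I)^{-1}\mathbf k_n(v),$$

where $K_n=[k(v_t,v_{t'})]_{t,t'\le n}$ and $\mathbf k_n(v)=[k(v_t,v)]_{t\le n}$. The maximum information gain is

$$\gamma(n)=\sup_{v_1,\dots,v_n}\tfrac12\log\det(\mathbf I+\sigma^{-2}K_n).$$

We allow repeated inputs. For a continuous kernel on a space with a continuous coordinate, this does not change the supremum.

**The Printed Theorem.** Wan et al. (2022) assume that the objective is bounded and that the local surrogate is accurate in small trust regions. They also assume:

- **(i)** some $g_i\in\mathcal G_k$ interpolates $f_i$ at its local maxima and has the same global maximum;
- **(ii)** each noise term has conditional mean zero given the history, and absolute value at most $\sigma$;
- **(iii)** $\|g_i\|_k^2\le B$.

With $C_1=8/\log(1+\sigma^{-2})$, they claim that with probability at least $1-\zeta$,

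$$R_{IB}\le\sqrt{\frac{C_1I\beta_I}{B}\,\gamma(IB)}+2\qquad\text{for all }I\ge1. \tag{1}$$

Here $\beta_i$ is the schedule of PB2. On $[0,1]^d$ it reads

$$\beta_i=2\log\frac{\pi^2i^2}{2\zeta}+2d\log\Big(d\kappa_2i^2\sqrt{\log\tfrac{d\kappa_1\pi^2i^2}{2\zeta}}\Big), \tag{2}$$

where each partial derivative of a GP sample exceeds $L$ in supremum norm with probability at most $\kappa_1e^{-(L/\kappa_2)^2}$.

We apply (ii) record by record, ordering simultaneous evaluations arbitrarily. The history before $y_t$ includes the earlier records, $v_t$ and $f(v_t)$.

## 3 BG-PBT with Recorded Centers

Algorithm 1 shows the restart loop. As in the printed theorem, architecture search and distillation are left out. Only line 2 is new.

> **Algorithm 1.** For $i=1,2,\dots$, with $n_i$ records stored so far:
>
> 1. Choose a center $c_i\in\arg\max_z\ \mu_{n_i}(z,i)+\sqrt{\beta_i}\,s_{n_i}(z,i)$.
> 2. **Let all $B$ agents evaluate $c_i$ once, in parallel, and store the $B$ results.**
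> 3. Run the trust-region search from $c_i$.
> 4. Store any further records, such as the local maximum found.

**Interpolation.** In place of (i) we assume:

- **(i′)** some $g_i\in\mathcal G_k$ agrees with $f$ at $v_1,\dots,v_{n_i}$, at $(c_i,i)$ and at $(z_i^{**},i)$.

The original proof imposes this condition on its own data set (Wan et al., 2022, App. C.3, conditions (b) and (c)). The function $g_i$ may depend on the whole run, and it need not interpolate any other local maxima.

**Theoretical Properties.** Our main result follows. Its proof is in Apps. A and B.1–B.3.

**Theorem 3.1.** *Let $\zeta\in(0,1)$ and assume (i′), (ii) and (iii). Put*

$$\rho_i=B+2\gamma(n_i)+2\log(1/\zeta),$$

*or $\rho_i=B$ if the stored values are noise-free. Run Algorithm 1 with any non-decreasing schedule such that*

$$\beta_i\ge\max\{\rho_i,\ B\Delta^2/4\}. \tag{3}$$

*Then*

$$\Pr\Big\{R_{IB}\le\sqrt{\frac{C_1I\beta_I}{B}\,\gamma(IB)}\quad\forall I\ge1\Big\}\ge1-\zeta .$$

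The proof bounds the regret of the centers themselves, so it needs no assumption on the local surrogate. If returns lie in $[-1,1]$, the second entry in (3) is redundant. We follow the source in using $B$ for both the population size and the norm bound. A different norm bound only replaces the $B$ in $\rho_i$.

If (3) fails at $m$ restarts, the same proof gives the bound with an extra term $m\Delta$. The original proof stores noise-free values, and in that case schedule (2) violates (3) only finitely often. For noise-free records, Algorithm 1 therefore satisfies (1) *with the original schedule*, once the additive $2$ is replaced by a constant independent of $I$.

App. B.4 gives the same bound when the agents start from different centers chosen by the batch rule of PB2.

## 4 Comparison and Ablations

**Comparison Against Earlier Proofs.** The table compares our argument with the original proof and with the shortest alternative we know how to assemble from later work (§5).

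| Step | Original proof | Later tools | This paper |
|---|---|---|---|
| Local search | Convergence theorem | Not needed | Not needed |
| Confidence | Srinivas et al. (2010): Freedman's inequality, an induction and a union bound | Gaussian mixture of supermartingales, then ridge regression identities | Bessel's inequality and one scalar supermartingale |
| Batch factor | Regret theorem of PB2 | Separate count of high-variance rounds, giving an additive term | One Gram determinant, which also serves the confidence step |

**Ablation Studies.** We now examine the repairs in turn. Proofs are in App. C.

Take $\mathcal Z=[0,1]$, $\omega=0$, zero noise, and the unit-variance Matérn-5/2 kernel with lengthscale $\ell=B^{-3}$. Call a procedure *local* if, in each restart:

- it learns about the objective only by choosing closed intervals of length at most $\ell$, on which it is told the objective exactly;
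- it visits only points of those intervals;
- it stops after at most $B^2$ intervals if it has seen only zeros.

For large $B$ this class contains BG-PBT, with or without line 2. Take the initial trust-region radius to be $\ell/2$ and the minimum radius to be a fixed fraction of it. Count an iteration without improvement as a failure, as the original convergence proof does. A restart that sees only zeros then uses $O(B)$ evaluations and trust regions. The local surrogate may equal the objective on every trust region, so the accuracy assumption holds exactly.

**Proposition 4.1.** *Fix $\sigma>0$ and $\zeta\in(0,1)$. There is a constant $h>0$ such that, for all large $B$ and every local procedure:*

*(a) Some time-independent objective $f$ with $\|f\|_k^2\le B$ violates (1) at $I=1$, under schedule (2), with probability at least $1-2/B$.*

*(b) For each $I$, some sequence of objectives satisfying (i)–(iii) has $R_{IB}\ge hI\sqrt B/2$ with probability at least $1-4/B$.*

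Part (a) refutes the printed theorem, even with $g_i=f$. Part (b) shows that under (i) alone no schedule gives a sublinear bound.

It remains to explain line 2. The original proof bounds $r_i$ by a posterior standard deviation at the center. The original global GP, however, stores the end point of the search, so the variance at the center need not shrink.

**Proposition 4.2.** *Suppose the global GP stores only the local maximum found in each restart. There are a kernel, a time-independent $f$ with $\|f\|_k^2\le B$, a tie-breaking rule and a hill-climbing search for which the regret is linear under every positive schedule. No local maximum is returned twice.*

The last clause matters because the original proof replaces a repeated maximum by a random point. That safeguard is never triggered here. The search in Proposition 4.2 is idealized, but it has both properties that the original proof uses: it ends at a local maximum, and that maximum is no worse than the center.

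## 5 Related Work

**Regret Bounds for Population-Based Training.** UCB restarts are due to Wan et al. (2021). The batch rule of PB2 comes from Desautels et al. (2014). Our outline of optimism, a determinant bound and Cauchy–Schwarz is the standard one of Dani et al. (2008) and Srinivas et al. (2010). These authors also use bounded noise to charge its squares to a log-determinant.

**Confidence Bounds.** The radius in Lemma B.2 is known. Flynn and Reeb (2025) obtain it for sub-Gaussian noise by the method of mixtures, following Abbasi-Yadkori et al. (2011). Maran and Szepesvári (2026, Lemma C.2) prove a related bound briefly, using rank-one updates and a Gaussian integral.

The idea of pairing a deterministic regression inequality with a scalar martingale appears in Abbasi-Yadkori et al. (2012) and Chen et al. (2026). Our deterministic inequality is a geometric form of the ridge regression identity of Zhdanov and Kalnishkan (2013), with the test point added as one more orthogonal vector. We claim only this arrangement of the argument and its application to BG-PBT.

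**Parallel Bandits.** Calandriello et al. (2022) study repeated evaluation of a single UCB point. Chan et al. (2021) and Takeno and Iwazaki (2026) control parallel regret by separating out rounds of high variance. Condition (3) absorbs those rounds into the main term. The variance comparison in App. B.4 is of the kind used by Calandriello et al. (2020).

## 6 Conclusion & Discussion

The regret inequality stated for BG-PBT holds once the centers are recorded, the interpolation hypothesis is stated in full and the exploration parameter is large enough. Its proof then rests on one orthogonalization: the lengths of the residuals control the information gain, and their inner products give the confidence bound.

**Limitations & Future Work.** Theorem 3.1 concerns an algorithm with one added line, and it does not certify the released implementation. With noisy records, our $\beta_i$ grows like the information gain rather than logarithmically. For $n_i=O(iB)$, the bound is then sublinear only when $\gamma(n)=o(\sqrt n)$. We do not settle whether a logarithmic schedule suffices in that case. Our confidence proof also uses the boundedness in (ii), whereas mixture proofs cover all sub-Gaussian noise.

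# Supplementary Material

## A Primer on GPs as Projections

Work in the Hilbert space $\mathcal G_k\oplus\ell^2$, and let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Put

$$\phi(v)=k(v,\cdot),\qquad a_t=\phi(v_t)+\sigma e_t .$$

The vectors $a_1,\dots,a_n$ have Gram matrix $K_n+\sigma^2\mathbf I$, and $\langle a_t,\phi(v)\rangle=k(v_t,v)$. By the normal equations, the component of $\phi(v)$ orthogonal to them is

$$u_n(v)=\phi(v)-\sum_{t\le n}\alpha_ta_t,\qquad \alpha=(K_n+\sigma^2\mathbf I)^{-1}\mathbf k_n(v).$$

Hence, for any $\theta$ with $\langle\theta,a_t\rangle=y_t$ for all $t\le n$,

$$\|u_n(v)\|=s_n(v),\qquad \langle\theta,u_n(v)\rangle=\langle\theta,\phi(v)\rangle-\mu_n(v). \tag{4}$$

For $t>n$, the vector $e_t$ is orthogonal to $a_1,\dots,a_n$ and to every $u_n(v)$. The component of $a_t$ orthogonal to $a_1,\dots,a_n$ is therefore $u_n(v_t)+\sigma e_t$.

## B Theoretical Guarantees

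### B.1 Bound on the Posterior Variances

**Lemma B.1.** *Let $m\ge1$, let $n_1,\dots,n_I\ge0$ be integers with $n_{i+1}\ge n_i+m$, and put $T_i=\sum_{t=n_i+1}^{n_i+m}s_{n_i}^2(v_t)$. Then*

$$\sum_{i\le I}\log(1+T_i/\sigma^2)\le2\gamma(Im).$$

*Proof.* Discard all records outside these $I$ blocks. Since $s_n(v)$ is a distance to a span, this can only increase the $T_i$.

Replace each $a_t$ in block $i$ by its component $u_{n_i}(v_t)+\sigma e_t$ orthogonal to the earlier blocks. This preserves the Gram determinant and makes the blocks mutually orthogonal. Block $i$ now has Gram matrix $\sigma^2(\mathbf I+S_i)$, where $S_i$ is positive semidefinite with trace $T_i/\sigma^2$. Therefore

$$e^{2\gamma(Im)}\ge\det(\mathbf I+\sigma^{-2}K_{Im})=\prod_{i\le I}\det(\mathbf I+S_i)\ge\prod_{i\le I}(1+T_i/\sigma^2).\qquad\square$$

### B.2 Confidence Bound

We use Ville's (1939) inequality: a non-negative supermartingale with $M_0=1$ satisfies $\Pr\{\sup_nM_n\ge1/\zeta\}\le\zeta$.

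**Lemma B.2.** *Assume (ii). With probability at least $1-\zeta$, for all $n$, all $v$ and all $g\in\mathcal G_k$ that agree with $f$ at $v_1,\dots,v_n$,*

$$(g(v)-\mu_n(v))^2\le s_n^2(v)\big(\|g\|_k^2+2\gamma(n)+2\log(1/\zeta)\big).$$

*Without noise, the last two terms can be dropped and the bound always holds.*

*Proof.* Define

$$\xi_t=\frac{\epsilon_t}{\sigma},\qquad q_t=1+\frac{s_{t-1}^2(v_t)}{\sigma^2},\qquad \lambda_t=\frac{\mu_{t-1}(v_t)-f(v_t)}{\sigma q_t}.$$

The vector $\theta=g+\sum_{t\le n}\xi_te_t$ satisfies $\langle\theta,a_t\rangle=y_t$ for $t\le n$. Gram–Schmidt turns $a_1,\dots,a_n,\phi(v)$ into the orthogonal vectors $w_t=u_{t-1}(v_t)+\sigma e_t$, followed by $u_n(v)$. By (4),

$$\|w_t\|^2=\sigma^2q_t,\qquad\langle\theta,w_t\rangle=\sigma(\xi_t-q_t\lambda_t),\qquad\langle\theta,u_n(v)\rangle=g(v)-\mu_n(v).$$

Bessel's inequality for $\theta$ now gives

$$(g(v)-\mu_n(v))^2\le s_n^2(v)\Big(\|g\|_k^2+\sum_{t\le n}\Big[\xi_t^2-\frac{(\xi_t-q_t\lambda_t)^2}{q_t}\Big]\Big). \tag{5}$$

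If $u_n(v)=0$, both sides vanish. Without noise every square bracket is at most zero, which proves the last claim. In general, $\xi_t^2\le1$ and $q_t\ge1$, so the bracket equals

$$(1-1/q_t)\xi_t^2+2\lambda_t\xi_t-q_t\lambda_t^2\ \le\ \log q_t+2\lambda_t\xi_t-\lambda_t^2 .$$

By Lemma B.1 with $m=1$, the sum in (5) is at most $2\gamma(n)+2\log M_n$, where

$$M_n=\exp\sum_{t\le n}\big(\lambda_t\xi_t-\lambda_t^2/2\big).$$

The history before $y_t$ determines $\lambda_t$. Convexity gives $e^{\lambda_t\xi_t}\le\cosh\lambda_t+\xi_t\sinh\lambda_t$, and the right side has conditional mean $\cosh\lambda_t\le e^{\lambda_t^2/2}$. Thus $M_n$ is a supermartingale. By Ville's inequality, with probability at least $1-\zeta$ we have $M_n\le1/\zeta$ for all $n$. This event involves neither $g$ nor $v$. $\square$

### B.3 Proof of Theorem 3.1

*Proof.* Work on the event of Lemma B.2. Fix $i$, and abbreviate $\mu=\mu_{n_i}(\cdot,i)$ and $s=s_{n_i}(\cdot,i)$. By (i′), (iii) and (3), we have $|f_i-\mu|\le\sqrt{\beta_i}\,s$ at both $z_i^{**}$ and $c_i$. Since $c_i$ maximizes the UCB,

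$$f_i(z_i^{**})\le\mu(c_i)+\sqrt{\beta_i}\,s(c_i)\le f_i(c_i)+2\sqrt{\beta_i}\,s(c_i). \tag{6}$$

So $Br_i^2\le4\beta_iT_i$, where $T_i=Bs^2(c_i)$. Also $Br_i^2\le B\Delta^2\le4\beta_i$ by (3). Together with the concavity of the logarithm, these give

$$Br_i^2\le4\beta_i\min\{1,T_i\}\le4\beta_i\,\frac{\log(1+T_i/\sigma^2)}{\log(1+\sigma^{-2})}. \tag{7}$$

Apply Lemma B.1 with $m=B$ to the records stored in line 2. As $\beta_i\le\beta_I$, summing (7) yields $B\sum_{i\le I}r_i^2\le C_1\beta_I\gamma(IB)$ for every $I$. Finally, $R_{IB}^2\le I\sum_{i\le I}r_i^2$ by Cauchy–Schwarz. $\square$

### B.4 Extension to the Batch Rule of PB2

This subsection is not needed for Theorem 3.1. Suppose that agent $b$ evaluates, and stores in line 2, its own center

$$c_{i,b}\in\arg\max_z\ \mu_{n_i}(z,i)+\sqrt{\beta_i}\,s_{n_i+b-1}(z,i).$$

Variances do not depend on observed values, so all $B$ centers can be chosen before any is evaluated.

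**Proposition B.3.** *Theorem 3.1 holds for this rule if (i′) holds at every $c_{i,b}$ and $\rho_i$ is replaced in (3) by $(1+\sigma^{-2})\rho_i$.*

*Proof.* Put $n=n_i$, $p_b=u_n(c_{i,b},i)$ and $T_i=\sum_b\|p_b\|^2$. It suffices to establish the first inequality of (7). For $T_i\ge1$ it follows from (3), so let $T_i<1$.

For each $v$ and $b$ there are coefficients $x_j$ with $u_{n+b-1}(v)=u_n(v)-\sum_{j<b}x_j(p_j+\sigma e_{n+j})$. Writing $p=u_n(v)-\sum_{j<b}x_jp_j$, we get $s_{n+b-1}^2(v)=\|p\|^2+\sigma^2|x|^2$. The triangle inequality and Cauchy–Schwarz give

$$s_n(v)\le\|p\|+|x|\sqrt{T_i}\le\sqrt{1+\sigma^{-2}}\;s_{n+b-1}(v).$$

Hence $|g_i-\mu_n|\le\sqrt{\beta_i}\,s_{n+b-1}$, and (6) applies to each agent with its own variance. It gives $r_i\le2\sqrt{\beta_i}\,s_{n+b-1}(c_{i,b},i)\le2\sqrt{\beta_i}\,\|p_b\|$. Squaring and summing over $b$ yields $Br_i^2\le4\beta_iT_i$. $\square$

## C Proofs of the Counterexamples

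### C.1 Proof of Proposition 4.1

*Proof.* The RKHS of the unit-lengthscale Matérn-5/2 kernel on $\mathbb R$ is the Sobolev space $H^3$, with an equivalent norm. Choose in it a smooth $\psi\ge0$ of RKHS norm one, supported in $(-\frac12,\frac12)$, and let $h=\max\psi$.

Divide $[0,1]$ into $B^3$ open cells of length $\ell$, with midpoints $x_j$, and set

$$F_j(x)=\sqrt B\,\psi\big((x-x_j)/\ell\big).$$

Translation preserves the norm, as does rescaling the function and kernel together. Restriction to $[0,1]$ cannot increase it. So $\|F_j\|_k^2\le B$.

Fix the past and the procedure's internal randomness, and run one restart on the zero function. Its intervals meet at most $2B^2$ cells. If cell $j$ is not among them, the run on $F_j$ is identical and has regret $h\sqrt B$. Call this a *miss*. For $j$ uniform and independent of the past, a miss has probability at least $1-2/B$.

(a) By averaging, some fixed $f=F_j$ has $R_{1B}=h\sqrt B$ with probability at least $1-2/B$. Hadamard's inequality gives $\gamma(B)\le\frac B2\log(1+\sigma^{-2})$, so the right side of (1) at $I=1$ is at most $2\sqrt{\beta_1}+2$.

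Let $\kappa_1^0,\kappa_2^0$ be derivative constants for unit lengthscale on a unit interval. They exist for this kernel (Srinivas et al., 2010, discussion after Theorem 2). Rescaling and a union bound over the cells allow $\kappa_1=B^3\kappa_1^0$ and $\kappa_2=B^3\kappa_2^0$ in (2). Thus $\beta_1=O(\log B)$, and $2\sqrt{\beta_1}+2<h\sqrt B$ for large $B$.

(b) Take $f_i=g_i=F_{j_i}$ with independent uniform $j_i$. The expected number of restarts among the first $I$ that do not miss is at most $2I/B$. By Markov's inequality, at least $I/2$ of them miss with probability at least $1-4/B$. Averaging gives a deterministic sequence with the same property. $\square$

### C.2 Proof of Proposition 4.2

*Proof.* On $[0,1]$ take $k(x,x')=e^{-|x-x'|}$, $\omega=0$, $\sigma=\frac12$ and zero noise. Let $f$ be piecewise linear through

$$(0,-\eta),\quad(\tfrac23,0),\quad(\tfrac34,0),\quad(\tfrac78,-\eta),\quad(1,\eta).$$

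The RKHS is $H^1[0,1]$, so $\|f\|_k^2\le B$ for small $\eta>0$. From any center in $[0,\frac23)$, let the search climb to a new point of the plateau $[\frac23,\frac34]$ and stop. Every such point is a local maximum.

The first UCB is constant, and we break the tie at $0$. Suppose inductively that all $n\ge1$ records lie on the plateau. Their values are zero, so $\mu_n=0$ and the next center maximizes $s_n$.

Since $\mathbf k_n(0)=e^{-2/3}\mathbf k_n(\frac23)$, we have

$$1-s_n^2(0)=e^{-4/3}\big(1-s_n^2(\tfrac23)\big)\le e^{-4/3}<0.27 .$$

Every $x\ge\frac23$ lies within $\frac13$ of the first record, so

$$1-s_n^2(x)\ge1-s_1^2(x)\ge\frac{e^{-2/3}}{1+\sigma^2}>0.41 .$$

The next center therefore lies in $[0,\frac23)$, and the next record lies on the plateau. Every restart has regret $\eta$, so $R_{IB}=\eta I$. $\square$
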